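\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\newcommand{\chan}{\mathfrak{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\elltwo}[1]{\left\|{#1}\right\|_2}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}

\title{{\bf Beating the Han-Kobayashi inner bound for quantum
interference channels with strong interference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical two user interference channel with strong interference has a
single-letter capacity region, which the Han-Kobayashi inner bound attains.
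Since 2011 the same formula has been stated as a theorem for channels with
classical inputs and quantum outputs. We show that it is false for such
channels, by the largest possible factor. There are channels with strong
interference, binary inputs and a single output qubit whose sum capacity is
arbitrarily close to twice the Han-Kobayashi sum rate. This persists if the
Han-Kobayashi scheme is run on blocks of any length fixed before the channel
is chosen. In a second family, the Han-Kobayashi sum rate is $\log d$ while
both users can communicate together at rate $\log d - O(\log\log d)$ each.

We then show that the formula cannot be replaced by another one of its kind.
It is undecidable whether the capacity region of a given channel with strong
interference is exactly its Han-Kobayashi region. Moreover, for certain fixed
alphabets and output dimensions, no first order formula over the reals with
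exponentiation describes the capacity region under strong interference. This
excludes every entropic formula with a bounded number of channel uses and
classical or quantum auxiliary systems of bounded size.
\end{abstract}

\section{Introduction}
For the classical interference channel, the standard inner bound is that of Han
and Kobayashi~\cite{hk,cmg}. It is not always optimal, as Nair, Xia and
Yazdanpanah~\cite{nxy} found by coding over pairs of channel uses; see
also~\cite{gaussianhk} on Gaussian codebooks. It is optimal, however, under
\emph{strong interference}, which means that each sender is heard at least as
well by the wrong receiver as by the right one. With inputs $X_1$, $X_2$ and
outputs $B_1$, $B_2$, the requirement is that
\begin{equation}
\label{eq:strong}
I(X_1:B_1|X_2) \leq I(X_1:B_2|X_2), \qquad
I(X_2:B_2|X_1) \leq I(X_2:B_1|X_1)
\end{equation}
for all independent $X_1$, $X_2$. Costa and El Gamal~\cite{costaelgamal} proved
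that nothing is then lost by making both receivers decode both messages. The
capacity region is the union, over distributions $p(q)p(x_1|q)p(x_2|q)$, of the
regions
\begin{equation}
\label{eq:formula}
\begin{array}{c}
R_1 \leq I(X_1:B_1|X_2Q), \qquad R_2 \leq I(X_2:B_2|X_1Q), \\[2pt]
R_1+R_2 \leq \min\{I(X_1X_2:B_1|Q),\; I(X_1X_2:B_2|Q)\}.
\end{array}
\end{equation}

Much of this theory has been carried over to interference channels with
classical inputs and quantum outputs, called ccqq-ICs below. Sen~\cite{sen}
achieved the Han-Kobayashi region for every ccqq-IC by sequential decoding.
Savov, Fawzi, Wilde, Sen and Hayden~\cite[Theorem~6]{savov} (see also the full
version~\cite{fawzi}) achieved the region~(\ref{eq:formula}) under
condition~(\ref{eq:strong}) with a simultaneous decoder, and stated that it is
the capacity region. The central difficulty in those works was the construction
of decoders. With the decoders in hand, one would like to know how close the
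classical encoding strategies come to capacity.

The classical converse rests on the fact that strong interference passes from a
channel to its tensor powers. As with the `more capable' order of K\"orner and
Marton~\cite{kornermarton}, this is proved by conditioning on the outputs of
the other channel uses. There are reasons to be wary of that step for quantum
outputs. Beigi and Gohari~\cite{beigigohari} used Kochen-Specker sets to show
that conditioning on a quantum system is richer than conditioning on a random
variable. Tikku, Berta and Renes~\cite{tikku}, building on~\cite{srs}, showed
that private information is not additive even for classical inputs. Hirche,
Rouz\'e and Stilck Fran\c{c}a~\cite{hrf} study single-letter, regularised and
reference-assisted versions of such orders separately. It remained to be seen
what becomes of the capacity region itself.

Our first result is that the formula~(\ref{eq:formula}) is false for ccqq-ICs.
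Every achievable rate pair, once halved, can be obtained by time sharing
between the two users, so the Han-Kobayashi bound never loses more than a
factor of two. We give explicit channels with strong interference on which it
loses a factor arbitrarily close to two (Theorem~\ref{thm:qubit}). The inputs
are bits and the only quantum output is one qubit. For any prescribed $k$, the
channel can be chosen so that Han-Kobayashi coding on blocks of $k$ letters
does no better. The example sets a binary symmetric channel against a pure
state channel and uses a repetition code. These ingredients are taken
from~\cite{srs,tikku}; we use them in a low power limit where the interference
all but disappears. Since the rates in this example are small, we also give
channels with strong interference for which the Han-Kobayashi sum rate is
$\log d$ and the sum capacity is $2\log d - O(\log\log d)$
(Theorem~\ref{thm:large}).

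Next we ask whether one can at least recognise the channels with strong
interference for which the Han-Kobayashi region is exactly the capacity region.
We show that no algorithm does so (Theorem~\ref{thm:undecidable}). The proof
turns a nonlocal game into a channel on which time sharing is optimal if the
game has a low value, and suboptimal if the game can be won with certainty
using a maximally entangled state. It then invokes
$\mathrm{MIP}^* = \mathrm{RE}$~\cite{mipre}. The main tool is a dimension-free,
two sided estimate of a conditional mutual information by the norm of a product
of two matrices.

Finally, we prove that under strong interference there is no single-letter
capacity formula with auxiliary systems of bounded size, even for one fixed
choice of alphabets and output dimensions (Theorem~\ref{thm:noformula}). The
question of what such a statement should mean goes back to
K\"orner~\cite{korner}. We allow every first order formula over the real field
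with exponentiation; a first order language for entropic formulas is also used
in~\cite{majumdar}, for channels with memory. This result does not depend
on~\cite{mipre}.

Nonlocal games were built into multiple access channels by Leditzky et
al.~\cite{leditzky}, where the game is played by the two senders. In our
channels the parties share no entanglement. Hardness and uncomputability
results have recently appeared for point to point quantum
capacities~\cite{bmz,quantumcap} and for Gaussian networks~\cite{gaussiannet}.
The class of channels studied here is one whose classical version is completely
solved, so the difficulty is due entirely to the quantum outputs.
Theorems~\ref{thm:undecidable} and~\ref{thm:noformula} concern the exact
capacity region. We do not prove that it is impossible to approximate.

\subsection{Organisation of the paper}
Section~\ref{sec:prelim} sets up the family of interference channels used
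throughout and proves three matrix inequalities. The two examples with a factor
of two are in Section~\ref{sec:two}. Section~\ref{sec:games} converts nonlocal
games into channels, and Section~\ref{sec:norepair} draws the two impossibility
results from this conversion. Open problems are collected in
Section~\ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}
Alphabets are finite, and Hilbert spaces are finite dimensional unless stated
otherwise. Logarithms are natural. We write $[n] := \{1,\ldots,n\}$, and
$\elltwo{\cdot}$ for the Hilbert-Schmidt norm. For a positive semidefinite
matrix $\rho$ of any trace, $H(\rho) := -\Tr[\rho\log\rho]$.

\subsection{The Han-Kobayashi region}
A ccqq-IC is a map $\chan: (x_1,x_2) \mapsto \rho^{B_1B_2}_{x_1x_2}$. Its
capacity region is the closure of the set of rate pairs at which sender~$i$ can
reach receiver~$i$, for $i=1,2$, with vanishing average error probability.

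We use the Han-Kobayashi region in the Chong-Motani-Garg form. It is the
closure of the set of pairs $(R_{1c}+R_{1p}, R_{2c}+R_{2p})$, with all four
rates nonnegative, such that for some distribution $p(q)p(u,x_1|q)p(v,x_2|q)$,
\begin{equation}
\label{eq:hk}
\begin{array}{ll}
R_{1p} \leq I(X_1:B_1|UVQ), & R_{1c}+R_{1p} \leq I(X_1:B_1|VQ), \\[2pt]
R_{1p}+R_{2c} \leq I(X_1V:B_1|UQ), \quad &
R_{1c}+R_{1p}+R_{2c} \leq I(X_1V:B_1|Q),
\end{array}
\end{equation}
and the four inequalities obtained by exchanging $1$ with $2$ and $U$ with $V$
hold as well. The \emph{$k$-letter Han-Kobayashi region} is the Han-Kobayashi
region of $\chan^{\otimes k}$ scaled by $1/k$.

\begin{fact}[\cite{sen}]
\label{fact:hk}
The Han-Kobayashi region of a ccqq-IC is contained in its capacity region. In
particular, $(I(X_1:B_1), I(X_2:B_2))$ is achievable for any independent $X_1$,
$X_2$.
\end{fact}

Let $C_1$ be the maximum of $I(X_1:B_1|X_2=x_2)$ over $x_2$ and the
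distribution of $X_1$, and define $C_2$ likewise. Every achievable pair
satisfies $R_i \leq C_i$. The Han-Kobayashi region is convex and contains
$(C_1,0)$ and $(0,C_2)$. Hence it contains $(R_1/2,R_2/2)$ whenever $(R_1,R_2)$
is achievable.

\subsection{Masked channels}
All our examples arise in the following way. Start with two classical-quantum
channels $x \mapsto \rho^B_x$ and $x \mapsto \rho^E_x$ on the same alphabet
$\cX$. Let $\{U_g\}_{g\in\cG}$ be unitaries on $E$ that form a finite group up
to phases. Assume that both $H(\rho^E_x)$ and
\[
\sigma := \frac{1}{|\cG|}\sum_{g} U_g \rho^E_x U_g^\dagger
\]
are independent of $x$, and put $C := H(\sigma) - H(\rho^E_x)$. The
\emph{masked channel} $\chan$ takes $x\in\cX$ from sender~1 and $g\in\cG$ from
sender~2, and outputs
\[
\left(\rho^B_x \otimes \ketbra{g}\right)^{B_1} \otimes
\left(U_g \rho^E_x U_g^\dagger\right)^{B_2}.
\]
We say that $E$ \emph{dominates} $B$ \emph{at length} $k$ if
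$I(X^k:B^k) \leq I(X^k:E^k)$ for every distribution on $\cX^k$. Fixing some of
the letters shows that $E$ then dominates $B$ at all smaller lengths.

\begin{lemma}
\label{lem:mask}
Let $\chan$ be a masked channel.
\begin{enumerate}
\item If $E$ dominates $B$ at length $k$, then $\chan^{\otimes k}$ has strong
interference. Also, $R_1+R_2 \leq C$ holds throughout the $k$-letter
Han-Kobayashi region and the region~(\ref{eq:formula}).
\item For every $n$ and every distribution on $\cX^n$, the pair
$\left(\frac1n I(X^n:B^n),\; C - \frac1n I(X^n:E^n)\right)$ lies in the
$n$-letter Han-Kobayashi region, and so is achievable.
\item If $E$ dominates $B$ at every length, the sum capacity is $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Averaging any mixture of output states on $B_2^n$ over the group gives
$\sigma^{\otimes n}$. Hence $H(B_2^n) \leq nH(\sigma)$, and
$I(X_1^nX_2^n:B_2^n) \leq nC$. For independent $X_1^n$ and $X_2^n$ we have
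$H(B_2^n|X_2^n) = H(E^n)$, so that
\begin{equation}
\label{eq:mask}
I(X_1^n:B_1^n) = I(X_1^n:B^n), \qquad
I(X_2^n:B_2^n) \leq nC - I(X_1^n:E^n),
\end{equation}
with equality if $X_2^n$ is uniform. Part~2 follows from Fact~\ref{fact:hk}
applied to $\chan^{\otimes n}$. In particular $(0,C)$ is achievable. By Fano's
inequality and the Holevo bound, codes with vanishing error satisfy
$nR_i \leq I(X_i^n:B_i^n) + o(n)$, and so (\ref{eq:mask}) gives part~3.

Since $\chan^{\otimes k}$ is itself a masked channel, it is enough to prove
part~1 for $k=1$. The first inequality of~(\ref{eq:strong}) is the domination
hypothesis. The second holds because $B_1$ contains a copy of $X_2$. The
region~(\ref{eq:formula}) has $R_1+R_2 \leq I(X_1X_2:B_2|Q) \leq C$. For the
Han-Kobayashi region, domination for each value of $UQ$ gives
\[
R_{1p} \leq I(X_1:B_1|UVQ) = I(X_1:B|UQ) \leq I(X_1:E|UQ) = I(X_1:B_2|X_2UQ).
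\]
Adding the constraint $R_{2c}+R_{2p}+R_{1c} \leq I(X_2U:B_2|Q)$, we get
$R_1+R_2 \leq I(X_1X_2:B_2|Q) \leq C$.
\end{proof}

\subsection{Entropy and determinants}
The following standard formula is checked one eigenvalue at a time, from
$\int_0^T \log(1+\lambda/u)\,du = -\lambda\log\lambda + \lambda(1+\log T)+o(1)$
as $T \to \infty$.

\begin{fact}
\label{fact:integral}
For a positive semidefinite matrix $\rho$,
\[
H(\rho) = \int_0^\infty
\left(\log\det(\id+\rho/u) - \Tr[\rho]\,\log(1+1/u)\right) du.
\]
\end{fact}

Mitchison and Jozsa~\cite{mitchisonjozsa} showed that the entropy of an
ensemble of pure states increases with the volumes spanned by its subsets. We
need a quantitative form of their observation. For unit vectors
$\{\ket{\psi_x}\}_{x\in\cX}$ and $S \subseteq \cX$, let $G_S$ be the Gram
matrix of the vectors indexed by $S$.

\begin{lemma}
\label{lem:gram}
Let $0<\beta\leq1$, and suppose that $\det G_S \geq \beta^{|S|-1}$ whenever
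$1 \leq |S| \leq q$. Then for every random variable $X$ on $\cX$ and every
function $f:\cX\to[q]$, the state $\rho := \E[\ketbra{\psi_X}]$ satisfies
$H(\rho) \geq \beta H(f(X))$.
\end{lemma}
\begin{proof}
Let $p$ be the distribution of $X$, and let $\tau$ be the diagonal matrix
holding the distribution of $f(X)$. Write $e_s(\cdot)$ for the $s$th elementary
symmetric polynomial of the eigenvalues. The nonzero eigenvalues of $\rho$ are
those of the matrix with entries
$\sqrt{p(x)p(y)}\,\langle\psi_x|\psi_y\rangle$. Summing its principal minors,
\[
e_s(\rho) = \sum_{|S|=s} \det G_S \prod_{x\in S} p(x).
\]
On the other hand, $e_s(\tau)$ is the sum of $\prod_{x\in S}p(x)$ over the sets
$S$ of size $s$ on which $f$ is injective, and there are none if $s>q$. Thus
$e_s(\rho) \geq \beta^{s-1}e_s(\tau)$ for all $s \geq 1$. By
Fact~\ref{fact:integral} and the substitution $u=\beta w$,
\[
H(\rho)
= \int_0^\infty \log\left(1+\frac{\sum_{s\geq2}e_s(\rho)u^{1-s}}{1+u}\right)du
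\geq \beta\int_0^\infty
\log\left(1+\frac{\sum_{s\geq2}e_s(\tau)w^{1-s}}{1+w}\right)dw
= \beta H(\tau). \qedhere
\]
\end{proof}

The next lemma is the link between information and matrix algebra that drives
Sections~\ref{sec:games} and~\ref{sec:norepair}. Its constants depend neither
on the dimension nor on the spectrum of $\rho$.

\begin{lemma}
\label{lem:cmi}
Let $\rho$ be a state on a system $R$, and let $K$, $K'$ be Hermitian matrices
lying between $-\rho/8$ and $\rho/8$. Consider the state
\[
\rho^{YY'R} := \frac14 \sum_{y,y'=\pm1} \ketbra{y,y'} \otimes (\rho+yK+y'K').
\]
For $u>0$, let $K_u := (\rho+u)^{-1/2}K(\rho+u)^{-1/2}$, and define $K'_u$ in
the same way. Then
\[
\frac14 \int_0^\infty \elltwo{K_uK'_u}^2 du \;\leq\; I(Y:Y'|R) \;\leq\;
2\int_0^\infty \elltwo{K_uK'_u}^2 du.
\]
\end{lemma}
\begin{proof}
With $\E$ denoting the average over uniform signs $y$, $y'$,
\[
I(Y:Y'|R) = \E\left[H(\rho+yK)+H(\rho+y'K')-H(\rho+yK+y'K')-H(\rho)\right].
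\]
Apply Fact~\ref{fact:integral} to each term. The trace terms cancel, and we
obtain $I(Y:Y'|R) = \int_0^\infty \Gamma(K_u,K'_u)\,du$, where
\[
\Gamma(A,B) := \E\left[\log\det(\id+yA)+\log\det(\id+y'B)
-\log\det(\id+yA+y'B)\right].
\]
The matrices $K_u$, $K'_u$ have operator norm at most $1/8$. So it suffices to
show that $\frac14\elltwo{AB}^2 \leq \Gamma(A,B) \leq 2\elltwo{AB}^2$ for
Hermitian $A$, $B$ of operator norm at most $1/8$.

Expanding the logarithms gives $\Gamma(A,B) = \sum_\omega \Tr[\omega]/|\omega|$.
Here $\omega$ runs over the words in which each of $A$ and $B$ occurs a
positive even number of times, and $|\omega|$ is the length. The six words of
length four contribute $\Tr[A^2B^2]+\frac12\Tr[ABAB]$, which lies between
$\frac12\elltwo{AB}^2$ and $\frac32\elltwo{AB}^2$.

Read cyclically, every word in the sum contains two disjoint pairs of adjacent
unequal letters. Indeed, either it is a rotation of $A^aB^b$ with $a,b\geq2$,
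or it contains $AB$ twice. H\"older's inequality therefore gives
$|\Tr[\omega]| \leq 8^{4-|\omega|}\elltwo{AB}^2$. The words of length
$l = 6,8,\ldots$ contribute, in absolute value, at most
\[
\elltwo{AB}^2 \sum_{l=6,8,\ldots} \frac{2^l\,8^{4-l}}{6}
= \frac{8}{45}\elltwo{AB}^2 .
\]
Since $8/45 < 1/4$, the lemma follows.
\end{proof}

\subsection{Separating two nearly orthogonal matrices}
\begin{lemma}
\label{lem:separate}
Let $X$, $Y$ be positive semidefinite, and let $\Pi$ be the projector onto the
support of the positive part of $X-Y$. Then both $\elltwo{\Pi Y\Pi}^2$ and
$\elltwo{(\id-\Pi)X(\id-\Pi)}^2$ are at most $\Tr[XY]$.
\end{lemma}
\begin{proof}
Split $X-Y = D_+-D_-$ into positive and negative parts, and put
$Z := X-D_+ = Y-D_-$. Since $D_+D_-=0$,
\[
\Tr[XY] = \Tr[(Z+D_+)(Z+D_-)] = \Tr[Z^2]+\Tr[YD_+]+\Tr[XD_-] \geq \elltwo{Z}^2.
\]
The two matrices in the statement equal $\Pi Z\Pi$ and $(\id-\Pi)Z(\id-\Pi)$.
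\end{proof}

\section{A factor of two under strong interference}
\label{sec:two}

\subsection{Binary inputs and one qubit}
Fix $k \geq 1$ and let $0<\gamma<1/(3k)$. The alphabet is $\cX=\{\pm1\}$. The
system $E$ is a qubit in the pure state
\[
\ket{\psi_x} := \sqrt{1-\gamma}\,\ket{0} + x\sqrt{\gamma}\,\ket{1},
\]
and $B$ is a random sign with mean $cx$. The number $c\in(0,1)$ is defined by
\[
\frac{c^2}{2(1-c^2)} = \theta, \qquad
\theta := \gamma(1-3k\gamma)\log\frac{1}{k\gamma}.
\]
We mask with the identity and the Pauli $Z$ matrix. Thus, on inputs
$x_1,x_2\in\{\pm1\}$, receiver~1 gets $x_2$ and a noisy copy of $x_1$, while
receiver~2 gets $\ket{\psi_{x_1x_2}}$. The constant $C$ is the binary entropy
$h(\gamma)$. As $\gamma\to0$, each of $C$, $\theta$ and $c^2/2$ is
$(1+o(1))\gamma\log(1/\gamma)$.

We first check that $E$ dominates $B$ at length $k$. Take any distribution of
$X^k$, let $\mu_i$ be the mean of its $i$th letter, and put
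$v := \sum_i(1-\mu_i^2)$. A random sign with mean $t$ has entropy
$\log 2-\kappa(t)$, where $\kappa(t) := \sum_{r\geq1}\frac{t^{2r}}{2r(2r-1)}$.
Using $1-\mu^{2r} \leq r(1-\mu^2)$,
\[
I(X^k:B^k) \leq \sum_{i=1}^k\left(\kappa(c)-\kappa(c\mu_i)\right)
\leq v\sum_{r\geq1}\frac{c^{2r}}{2} = \theta v.
\]
Now let $\rho$ be the average state of $E^k$ and $\lambda$ its largest
eigenvalue. Let $D$ be the Hamming distance between two independent copies of
$X^k$, so that $\E[D]=v/2$. With $b := 4\gamma(1-\gamma)$ we have
$\lambda^2 \leq \Tr[\rho^2] = \E[(1-b)^D]$. Since
$1-(1-b)^D \geq bD(1-kb/2)$,
\[
1-\lambda \geq \frac{1-\lambda^2}{2} \geq \frac{bv}{4}\left(1-\frac{kb}{2}\right)
\geq \gamma v(1-3k\gamma).
\]
Also $\lambda \geq \bra{0^k}\rho\ket{0^k} \geq 1-k\gamma$, so every other
eigenvalue is at most $k\gamma$. Therefore
\[
I(X^k:E^k) = H(\rho) \geq (1-\lambda)\log\frac{1}{k\gamma} \geq \theta v
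\geq I(X^k:B^k).
\]

Next, let sender~1 repeat one uniform sign $n$ times, where
$n := \lfloor 1/(\gamma\log^2(1/\gamma))\rfloor$. Note that $nc^2\to0$ as
$\gamma\to0$. The collision probability of $B^n$ is
\[
2^{-n}\cdot\frac{(1+c^2)^n+(1-c^2)^n}{2} \leq 2^{-n}\cosh(nc^2)
\leq 2^{-n}e^{n^2c^4/2}.
\]
Hence $H(B^n) \geq n\log2-n^2c^4/2$, and
\[
\frac1n I(X^n:B^n) \geq \kappa(c)-\frac{nc^4}{2} \geq \frac{c^2}{2}(1-nc^2)
= (1-o(1))\,C.
\]
The state of $E^n$ is an equal mixture of two pure states with inner product
$(1-2\gamma)^n$, so the smaller of its two nonzero eigenvalues is at most
$n\gamma$. For small $\gamma$ this gives
\[
\frac1n I(X^n:E^n) \leq \frac{h(n\gamma)}{n} \leq \gamma\log\frac{e}{n\gamma}
= O\left(\gamma\log\log\frac1\gamma\right) = o(C).
\]
Parts~1 and~2 of Lemma~\ref{lem:mask} now yield our first theorem.

\begin{theorem}
\label{thm:qubit}
For every $\epsilon>0$ and $k\geq1$, there are a number $C>0$ and a ccqq-IC
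$\chan$ with binary inputs, two classical bits at receiver~1 and one qubit at
receiver~2, such that:
\begin{enumerate}
\item $\chan,\chan^{\otimes2},\ldots,\chan^{\otimes k}$ have strong interference;
\item $R_1+R_2\leq C$ holds in the region~(\ref{eq:formula}) and in the
$j$-letter Han-Kobayashi region for all $j\leq k$;
\item the pair $R_1=R_2=(1-\epsilon)C$ is achievable.
\end{enumerate}
In particular, (\ref{eq:formula}) is not in general the capacity region of a
ccqq-IC with strong interference.
\end{theorem}

\paragraph{An optical picture:}
Think of $\ket{1}$ as a photon. A block of $n$ uses seldom holds more than one
photon, and sender~2 writes her message in the relative signs of its $n$
amplitudes. A repeated letter of sender~1 changes only the overall sign of the
one-photon component. Receiver~2 can therefore ignore sender~1, instead of
decoding her message.

\subsection{Channels with large capacity}
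Let $d$ be large, and put $q := \lfloor d/\log^3d\rfloor$ and
$\beta := e^{-1/\log d}$. The alphabet $\cX$ is the set of functions
$x:[q]\to[q]$. With probability $\beta$, the output $B$ is $(j,x(j))$ for a
uniformly random $j\in[q]$. Otherwise it is an erasure symbol. The output $E$
is a pure state $\ket{\psi_x}\in\mathbb{C}^d$. We mask with the $d^2$
Heisenberg-Weyl unitaries, so $C=\log d$.

We claim that the vectors can be chosen to satisfy the hypothesis of
Lemma~\ref{lem:gram}. Draw them independently from the uniform distribution on
the unit sphere, and fix a set $S$ of size $s$ with $2\leq s\leq q$. By
Gram-Schmidt orthogonalisation, $\det G_S = \xi_1\cdots\xi_{s-1}$, where
$\xi_j$ is the squared distance of the $(j+1)$st vector from the span of the
first $j$. By unitary invariance the $\xi_j$ are independent, with
distributions $\mathrm{Beta}(d-j,j)$. As $j \leq q\leq d/4$,
\[
\E\left[\xi_j^{-d/2}\right] = \prod_{i=1}^j\frac{d-i}{d/2-i} \leq 3^j.
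\]
Markov's inequality gives
\[
\Pr\left[\det G_S<\beta^{s-1}\right] \leq 3^{s(s-1)/2}\beta^{(s-1)d/2}
\leq \left(e^q\beta^{d/2}\right)^{s-1}.
\]
There are at most $|\cX|^{2(s-1)}$ sets of size $s$, and
\[
\log\left(|\cX|^2e^q\beta^{d/2}\right) = 2q\log q+q-\frac{d}{2\log d}
\longrightarrow -\infty.
\]
A union bound over $S$ proves the claim for large $d$. Fix such vectors.
Applying Lemma~\ref{lem:gram} to the functions $x\mapsto x(j)$, we get for
every distribution of $X$,
\[
I(X:B) = \frac{\beta}{q}\sum_{j=1}^qH(X(j)) \leq H(E) = I(X:E).
\]
So $E$ dominates $B$ at length one.

Now let sender~1 repeat one uniform letter $n := \lfloor q/\log d\rfloor$
times. Each use shows receiver~1 a new coordinate with probability at least
$\beta(1-n/q)$. Hence
\[
\frac1nI(X^n:B^n) \geq \beta\left(1-\frac{1}{\log d}\right)\log q
= \log d-O(\log\log d).
\]
All the states $\ket{\psi_x}^{\otimes n}$ lie in the symmetric subspace, so
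\[
\frac1nI(X^n:E^n) \leq \frac1n\log\binom{d+n-1}{n} \leq \log\frac{e(d+n)}{n}
= O(\log\log d).
\]
Lemma~\ref{lem:mask} turns these estimates into the following statement.

\begin{theorem}
\label{thm:large}
For all sufficiently large $d$ there is a ccqq-IC with strong interference for
which the Han-Kobayashi region and the region~(\ref{eq:formula}) satisfy
$R_1+R_2\leq\log d$, while a pair $R_1=R_2=\log d-O(\log\log d)$ is achievable.
\end{theorem}

\section{Interference channels from nonlocal games}
\label{sec:games}

\subsection{From a matrix inequality to a channel}
\label{subsec:channel}
A \emph{test} in $m$ variables is a pair of vectors $\ell,\ell'\in[-1,1]^m$
with disjoint supports. For a tuple $M=(M_1,\ldots,M_m)$ of Hermitian matrices,
write $\ell(M) := \sum_i\ell_iM_i$, and call $\ell(M)\ell'(M)$ the
\emph{product} of the test. A \emph{system} is a list of tests
$(\ell^{(j)},\ell'^{(j)})$, $j=0,1,\ldots,J$. We denote their products by
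$\pi_j(M)$. The system is \emph{bounded by $\Lambda$ in dimension $d$} if
\begin{equation}
\label{eq:bounded}
\elltwo{\pi_0(M)}^2 \leq \Lambda\sum_{j=1}^J\elltwo{\pi_j(M)}^2
\end{equation}
for all tuples of $d\times d$ Hermitian matrices. It is \emph{solvable} if some
tuple, in some dimension, has $\pi_0(M)\neq0$ and $\pi_j(M)=0$ for all $j\geq1$.

Given a system and a real number $\Lambda\geq1$, Figure~\ref{fig:channels}
defines two classical channels with outputs $F$ and $G$. Their input is a pair
$(i,s)$ with $i\in[m]$ and $s=\pm1$. Indices are read modulo $m$, and
$w := 1/(1+8\Lambda J)$.

\begin{figure}[!ht]
\begin{center}
\begin{tabular}{c}
\hline\hline
{\bf The channels $F$ and $G$ on input $(i,s)$} \\
\hline \\
\begin{minipage}[t]{14.5cm}
\begin{enumerate}
\item Draw $j$, equal to $0$ with probability $w$ and to each of $1,\ldots,J$
with probability $8\Lambda w$. Draw a uniform shift $z\in\mathbb{Z}_m$ and a
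fair coin. Output $j$, $z$ and the coin.

\item Draw independent signs $Y$, $Y'$ with means $s\ell^{(j)}_{i+z}/8$ and
$s\ell'^{(j)}_{i+z}/8$.

\item Output two signs in one of the following modes, where each $*$ is a fresh
uniform sign.

\emph{Joint mode:} $(Y,Y')$ on heads and $(*,*)$ on tails.

\emph{Split mode:} $(Y,*)$ on heads and $(*,Y')$ on tails.

Channel $F$ uses split mode if $z=0$ and $j=0$. Channel $G$ uses split mode if
$z=0$ and $j\geq1$. Joint mode is used in all other cases.
\end{enumerate}
\end{minipage} \\ \\
\hline\hline
\end{tabular}
\end{center}
\caption{The classical part of the construction.}
\label{fig:channels}
\end{figure}

Suppose that the input is random and correlated with a quantum system $R$.
Given $j$, $z$, the coin and $R$, the entropy of the two output signs, averaged
over the coin, is $\log2+\frac12H(YY'|R)$ in joint mode and
$\log2+\frac12H(Y|R)+\frac12H(Y'|R)$ in split mode. Let $I_j$ be the value of
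$I(Y:Y'|R)$ for test $j$ and shift $z=0$. Then
\begin{equation}
\label{eq:difference}
H(G|R)-H(F|R) = \frac{w}{2m}\left(8\Lambda\sum_{j=1}^JI_j-I_0\right).
\end{equation}
For a fixed input, $Y$ and $Y'$ are independent and the two modes give the same
entropy. As $i+z$ is uniform, it follows that $F$ and $G$ have one and the same
output entropy on every fixed input.

Let $\phi_1,\ldots,\phi_6$ be the eigenstates of the three Pauli matrices. Our
alphabet $\cX$ consists of the triples $(i,s,t)$ with $t\in[6]$. We take
$B := F\Phi$ and $E := G\Phi$, where $\Phi$ is a qubit in state $\phi_t$; each
receiver has a copy of it. We mask with the sixteen operations that flip a
subset of the two output signs and apply a Pauli matrix or the identity to
$\Phi$. Averaging over these makes the signs and the qubit completely mixed, so
we obtain a masked channel $\chan$. Let $C$ be its constant, and let
\[
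\Delta := \{(R_1,R_2): R_1,R_2\geq0,\; R_1+R_2\leq C\}.
\]
Because the supports in a test are disjoint, the signs in step~2 have
distribution
\begin{equation}
\label{eq:law}
\Pr[Y=y,Y'=y'] =
\frac14\left(1+\frac{ys\,\ell^{(j)}_{i+z}}{8}+\frac{y's\,\ell'^{(j)}_{i+z}}{8}\right).
\end{equation}
Hence a uniform input also makes the signs and the qubit completely mixed, and
gives $I(X:B)=I(X:E)=C$. So $(C,0)$ and $(0,C)$ lie in the Han-Kobayashi
region, and time sharing between them gives all of $\Delta$.

\begin{lemma}
\label{lem:channel}
Let $\chan$ be built from a system and $\Lambda \geq 1$ as above.
\begin{enumerate}
\item Suppose the system is bounded by $\Lambda$ in dimension $2^k$. Then for
all $n\leq k$, $\chan^{\otimes n}$ has strong interference and the $n$-letter
Han-Kobayashi region is $\Delta$.
\item If the system is bounded by $\Lambda$ in every dimension, the capacity
region is $\Delta$.
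\item If the system is solvable, the sum capacity is strictly larger than $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take any distribution on $\cX^k$, and let
$R_l := F_1\cdots F_{l-1}G_{l+1}\cdots G_k\Phi^k$. On fixed inputs $B$ and $E$
have equal entropy. Replacing $G$ by $F$ one position at a time, we get
\begin{equation}
\label{eq:telescope}
I(X^k:E^k)-I(X^k:B^k) = H(G^k\Phi^k)-H(F^k\Phi^k)
= \sum_{l=1}^k\left(H(G_l|R_l)-H(F_l|R_l)\right).
\end{equation}
Consider one term, and condition on the classical part of $R_l$. What remains
is a state $\sum_{i,s}\ketbra{i,s}\otimes\rho_{i,s}$ of the $l$th input pair and
a system $R$ of dimension $2^k$. Put $\rho := \sum_{i,s}\rho_{i,s}$ and
$D_i := (\rho_{i,+}-\rho_{i,-})/8$. By~(\ref{eq:law}), the state of $YY'R$ for
test $j$ and shift $0$ is the one in Lemma~\ref{lem:cmi}, with
$K=\ell^{(j)}(D)$ and $K'=\ell'^{(j)}(D)$. Both lie between $-\rho/8$ and
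$\rho/8$. Defining $M_i(u) := (\rho+u)^{-1/2}D_i(\rho+u)^{-1/2}$, we obtain
\begin{equation}
\label{eq:twosided}
\frac14\int_0^\infty\elltwo{\pi_j(M(u))}^2du \;\leq\; I_j \;\leq\;
2\int_0^\infty\elltwo{\pi_j(M(u))}^2du.
\end{equation}
The tuple $M(u)$ is the same for all $j$. If (\ref{eq:bounded}) holds in
dimension $2^k$, then integrating it over $u$ gives
$I_0\leq8\Lambda\sum_{j\geq1}I_j$. By (\ref{eq:difference})
and~(\ref{eq:telescope}), $E$ dominates $B$ at length $k$. Parts~1 and~2 now
follow from Lemma~\ref{lem:mask}.

For part~3, pad a solution $M$ with zeroes so that its dimension is $2^k$ for
some $k \geq 1$. Put
\[
\rho_{i,s} := \frac{\id+s\epsilon M_i}{2m\,2^k}.
\]
These matrices have total trace one. The products
$\phi_{t_1}\otimes\cdots\otimes\phi_{t_k}$ span the Hermitian matrices, and
their uniform mixture is $\id/2^k$. So, as in~\cite{braunstein}, for small
enough $\epsilon>0$ every $\rho_{i,s}$ is a nonnegative combination of these
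products. The coefficients define a joint distribution of the first input pair
$(i,s)$ and the labels $t_1,\ldots,t_k$. Fix the input pairs in the other
positions arbitrarily. Then the terms with $l\geq2$ in~(\ref{eq:telescope})
vanish. In the term $l=1$, the classical part of $R_1$ is independent of
everything else and $\rho=\id/2^k$, so $M(u)$ is a positive multiple of $M$.
By~(\ref{eq:twosided}), $I_0>0$ and $I_j=0$ for $j\geq1$. Thus
$I(X^k:B^k)>I(X^k:E^k)$, and part~2 of Lemma~\ref{lem:mask} finishes the proof.
\end{proof}

\subsection{From a game to a matrix inequality}
\label{subsec:game}
A \emph{game} has $N$ questions and $L \geq 2$ answers for each of two players,
and a set $\cF\subseteq[N]^2\times[L]^2$ of forbidden tuples $(q,r,a,b)$. A
\emph{strategy} consists of a square matrix $W$ with $\elltwo{W}=1$, and POVMs
$\{P_{qa}\}_a$ and $\{P'_{rb}\}_b$ for all questions $q$, $r$. Its \emph{loss}
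is
\[
\sum_{(q,r,a,b)\in\cF}\Tr\left[W^\dagger P_{qa}WP'_{rb}\right].
\]
This is the usual notion of an entangled strategy: the players share the state
$\sum_{ij}W_{ij}\ket{i}\ket{j}$, and the second player measures with the
transposes of the $P'_{rb}$.

The \emph{system of the game} has two variables $M_f$, $M'_f$ for every
function $f:[N]\to[L]$, and one more variable $T$. Define the linear forms
\[
A_{qa} := \sum_{f:\,f(q)=a}M_f, \qquad S := \sum_fM_f, \qquad
A'_{rb} := \sum_{f:\,f(r)=b}M'_f, \qquad S' := \sum_fM'_f.
\]
Thus $\sum_aA_{qa}=S$ and $\sum_bA'_{rb}=S'$ for all $q$, $r$. Test number zero
is $(S,S')$. The others are:
\begin{enumerate}
\item[(T1)] $(A_{qa},A_{qb})$ and $(A'_{qa},A'_{qb})$, for all $q$ and $a\neq b$;
\item[(T2)] $(A_{qa},S'-T)$ and $(A'_{qa},S-T)$, for all $q$ and $a$;
\item[(T3)] $(A_{qa},A'_{rb})$, for all $(q,r,a,b)\in\cF$.
\end{enumerate}
In each test the two forms involve disjoint sets of variables, with
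coefficients $\pm1$.

Suppose that $\{P_{qa}\}_a$, $\{P'_{rb}\}_b$ are projective measurements on one
nonzero space, with $P_{qa}P'_{rb}=0$ for every forbidden tuple. We call these
\emph{perfect measurements}. Set
\begin{equation}
\label{eq:solution}
M_f := L^{1-N}\left(\sum_{q=1}^NP_{q,f(q)}-\frac{N-1}{L}\id\right),
\end{equation}
define $M'_f$ similarly, and set $T := \id$. Summing over the $L^{N-1}$
functions with $f(q)=a$ gives $A_{qa}=P_{qa}$. Likewise $A'_{rb}=P'_{rb}$, and
$S=S'=\id$. So the system of a game with perfect measurements is solvable.

For the opposite direction we must extract a strategy from an approximate
solution. The difficulty is that only products are controlled, while the
matrices themselves can be arbitrarily large. The tests (T2) are there to deal
with this. The measurements that we extract try the answers one after another,
in the manner of the sequential decoders of~\cite{sen}.

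\begin{lemma}
\label{lem:round}
Substitute Hermitian matrices for the variables, and let $W := SS'$. Suppose
that $\elltwo{W}=1$, and that the products of all tests (T1) and (T2) have
Hilbert-Schmidt norm at most $\delta\leq1$. Then there are POVMs
$\{P_{qa}\}_a$, $\{P'_{rb}\}_b$ such that for all $q,r,a,b$,
\[
\elltwo{P_{qa}WP'_{rb}-A_{qa}A'_{rb}} \leq 10L^5\sqrt{\delta}.
\]
If $L=2$, the POVMs are projective.
\end{lemma}
\begin{proof}
Fix $q$. For each $a$, apply Lemma~\ref{lem:separate} to $X=A_{qa}^2$ and
$Y=\sum_{b\neq a}A_{qb}^2$, and call the resulting projector $\Pi_a$. By (T1),
$\Tr[XY]\leq L\delta^2$. Let $[a=b]$ be $1$ if $a=b$ and $0$ otherwise. For
any $a$, $b$, the matrix $D := (\Pi_a-[a=b]\id)A_{qb}$ then satisfies
\[
\elltwo{D^\dagger D} = \elltwo{DD^\dagger} \leq \sqrt{L}\,\delta.
\]
By (T2), it also satisfies $\elltwo{D(S'-T)}\leq\delta$.

Now take any question $r$ and answer $c$. Since
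$(S')^2=(S'-T)^2+S'T+TS'-T^2$,
\[
(A'_{rc})^2 \leq \sum_e(A'_{re})^2 \leq (S'-T)^2+Z, \qquad
Z := S'T+TS'-\sum_{e\neq e'}A'_{re}A'_{re'}.
\]
By (T2), $\elltwo{S'T}\leq\elltwo{S'S}+\elltwo{S'(S-T)}\leq1+L\delta$.
Together with (T1) this gives $\elltwo{Z}\leq2+2L+L^2\leq5L^2$. Consequently
\[
\elltwo{DA'_{rc}}^2 \leq \elltwo{D(S'-T)}^2+\elltwo{D^\dagger D}\elltwo{Z}
\leq 6L^3\delta =: \eta^2.
\]
In other words, left multiplication by $\Pi_a$ acts on
$v_{bc} := A_{qb}A'_{rc}$ as the scalar $[a=b]$, up to an error of norm at most
$\eta$.

Define $K_a := \Pi_a(\id-\Pi_{a-1})\cdots(\id-\Pi_1)$ for $a<L$, and
$K_L := (\id-\Pi_{L-1})\cdots(\id-\Pi_1)$. The matrices
$P_{qa} := K_a^\dagger K_a$ form a POVM that depends only on $q$, and it is
projective if $L=2$. Each $P_{qa}$ is a product of at most $2L$ projectors.
Each of these acts on $v_{bc}$ as $0$ or $1$ up to error $\eta$, and the product
of the scalars is $[a=b]$. Hence
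$\elltwo{P_{qa}v_{bc}-[a=b]v_{bc}}\leq2L\eta$.

Exchanging the players and taking adjoints gives POVMs with
$\elltwo{v_{bc}P'_{re}-[e=c]v_{bc}}\leq2L\eta$. So $P_{qa}v_{bc}P'_{re}$ is
within $4L\eta$ of $[a=b][e=c]v_{bc}$. Since $W=\sum_{b,c}v_{bc}$, we conclude
that $\elltwo{P_{qa}WP'_{re}-v_{ae}}\leq4L^3\eta\leq10L^5\sqrt\delta$.
\end{proof}

\section{Limits on any capacity theorem for strong interference}
\label{sec:norepair}

\subsection{Optimality of the Han-Kobayashi region is undecidable}
We use the theorem of Ji, Natarajan, Vidick, Wright and Yuen in the following
form.

\begin{fact}[\cite{mipre}]
\label{fact:mipre}
There is a computable map from Turing machines to games such that:
\begin{enumerate}
\item if the machine halts on the empty input, the game has perfect
measurements in some finite dimension;
\item otherwise, every strategy has loss at least $1/2$.
\end{enumerate}
\end{fact}

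To read this off from~\cite{mipre}, let $\cF$ consist of the rejected tuples
whose question pair has positive probability. The loss is then at least the
rejection probability, so part~2 is their soundness statement. In the halting
case they construct a projective strategy of value one that is consistent,
meaning that each projector has the same effect on either half of the shared
state. Such projectors commute with the reduced state, and their restrictions
to its support are perfect measurements.

Given a Turing machine, form its game and the system of that game, and put
$\Lambda := (33N^2L^7)^4$. Let $\chan$ be the resulting channel of
Section~\ref{subsec:channel}. The entries of its output states are computable
elements of $\mathbb{Q}(\sqrt{-1})$.

Suppose the machine does not halt. We claim that the system is bounded by
$\Lambda$ in every dimension. If not, rescale a tuple
violating~(\ref{eq:bounded}) so that $\elltwo{SS'}=1$. All other products then
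have norm at most $\delta := \Lambda^{-1/2}$. By Lemma~\ref{lem:round} and (T3),
there is a strategy with
\[
\Tr\left[W^\dagger P_{qa}WP'_{rb}\right] \leq \elltwo{P_{qa}WP'_{rb}}
\leq 11L^5\sqrt\delta
\]
for each forbidden tuple. Its loss is at most $11N^2L^7\sqrt\delta=1/3$,
contradicting Fact~\ref{fact:mipre}. By Lemma~\ref{lem:channel}, the capacity
region of $\chan$ is therefore $\Delta$. If instead the machine halts, the
system is solvable and the capacity region is strictly larger than $\Delta$.

It remains to ensure strong interference in the halting case. Fix $k \geq 1$.
Boundedness by $\Lambda$ in the single dimension $2^k$ is a polynomial
inequality in finitely many real variables, so it can be decided by Tarski's
algorithm~\cite{tarski}. If it fails, we know that the machine halts. If it
holds, then by Lemma~\ref{lem:channel} the first $k$ tensor powers of $\chan$
have strong interference and the Han-Kobayashi region is $\Delta$. In that
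case the machine halts exactly when this region is not the capacity region. As
the halting problem is undecidable, we arrive at the next theorem.

\begin{theorem}
\label{thm:undecidable}
Fix $k\geq1$. Consider the ccqq-ICs $\chan$ with matrix entries in
$\mathbb{Q}(\sqrt{-1})$ such that $\chan,\ldots,\chan^{\otimes k}$ have strong
interference. No algorithm decides, for every such channel, whether its
capacity region equals its Han-Kobayashi region.
\end{theorem}

\subsection{There is no formula with bounded auxiliary systems}
Fix the sizes of the input alphabets and the dimensions of the outputs. A
channel is then a point in a real vector space. By a \emph{finite formula} we
mean a first order formula over $(\mathbb{R},+,\times,<,\exp)$, with arbitrary
real constants, whose free variables are the coordinates of the channel and the
rates $R_1$, $R_2$.

This notion is broad. Eigenvalues are semialgebraic functions of matrix
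entries, so von Neumann and R\'enyi entropies of states of a given dimension
can be expressed. Quantifiers provide unions, intersections, suprema and
infima over classical or quantum auxiliary systems, as well as closures and
convex hulls. The only restriction on an entropic formula of this kind is that
the number of channel uses and the sizes of the auxiliary systems be bounded in
terms of the alphabets and dimensions. Both (\ref{eq:strong})
and~(\ref{eq:formula}) are finite formulas.

We need two known results. The first is Wilkie's theorem that the real
exponential field is o-minimal. The second is from the classification of sums
of projectors by Kruglyak, Rabanovich and Samo\u{\i}lenko, which was brought
into the study of quantum correlations in~\cite{dpp}.

\begin{fact}[\cite{wilkie}]
\label{fact:wilkie}
A subset of $\mathbb{R}$ defined by a first order formula over
$(\mathbb{R},+,\times,<,\exp)$, with real constants, is a finite union of
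points and intervals.
\end{fact}

\begin{fact}[\cite{krs}]
\label{fact:krs}
Let $1\leq\alpha<2$ and $\Sigma := \{2-2/n: n=2,3,\ldots\}$. There are four
orthogonal projectors with sum $\alpha\id$ on a nonzero, possibly infinite
dimensional, Hilbert space if and only if $\alpha\in\Sigma$. For
$\alpha\in\Sigma$ they exist in finite dimension.
\end{fact}

Consider the game with $N=4$ and $L=2$ that forbids different answers to equal
questions. For $1\leq\alpha<2$, add to its system the test
\begin{equation}
\label{eq:extra}
\left(\frac14\Big(\sum_{q=1}^4A_{q1}-\alpha S\Big),\; S'\right).
\end{equation}
Let $\chan_{\alpha,\Lambda}$ be the channel built from this system. There are
$33$ variables, so sender~1 has $33\cdot2\cdot6=396$ letters, and sender~2 has
$16$. The output dimensions do not depend on $\alpha$ or $\Lambda$, and the
entries of the output states are rational functions of $\alpha$ and $\Lambda$.

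If $\alpha\in\Sigma$, take finite dimensional projectors $P_1,\ldots,P_4$ with
sum $\alpha\id$. Let both players measure $\{P_q,\id-P_q\}$ on question $q$.
The tuple~(\ref{eq:solution}) also makes the product of the
test~(\ref{eq:extra}) vanish, so the system is solvable.

If $\alpha\notin\Sigma$, we claim that some $\Lambda$ bounds the system in
every dimension. Otherwise there is a sequence of tuples with $\elltwo{SS'}=1$
along which all other products tend to zero. Apply Lemma~\ref{lem:round} to
each, and abbreviate $P_q := P_{q1}$, $P'_q := P'_{q1}$. We have
\[
P_qW-WP'_q = P_qW(\id-P'_q)-(\id-P_q)WP'_q,
\]
and both terms on the right tend to zero by (T3). Summing the estimate of
Lemma~\ref{lem:round} over $b$ gives $\elltwo{P_qW-A_{q1}S'}\to0$. So
by~(\ref{eq:extra}), $\|(\sum_qP_q-\alpha\id)W\|_2\to0$. If $\omega$ is a fixed
word in the $P_q$, we can move its letters to the right of $W$ one at a time.
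This shows that $\omega W$ is within $o(1)$ of $W\omega'$ for a word $\omega'$
in the $P'_q$. Therefore
\begin{equation}
\label{eq:limit}
\Big\|\Big(\sum_qP_q-\alpha\id\Big)\omega W\Big\|_2\longrightarrow0
\qquad\mbox{for every word }\omega.
\end{equation}
Pass to a subsequence along which $\Tr[(\omega_1W)^\dagger\omega_2W]$ converges
for all pairs of words. The limits define a positive semidefinite form on
formal linear combinations of words. Divide out the null vectors and complete.
We obtain a Hilbert space in which the empty word has norm one, and on which
left multiplication by each letter is an orthogonal projector.
By~(\ref{eq:limit}) these four projectors sum to $\alpha\id$. This contradicts
Fact~\ref{fact:krs}, and proves the claim.

Now suppose that a finite formula gives the capacity region of every channel
with strong interference and these alphabets and dimensions. Let $\Omega$ be
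the set of $\alpha\in[1,2)$ for which there is a $\Lambda\geq1$ such that
$\chan_{\alpha,\Lambda}$ has strong interference and the region given by the
formula lies in $\Delta$. Strong interference and the constant $C$ of
$\chan_{\alpha,\Lambda}$ are expressible by first order formulas, so
Fact~\ref{fact:wilkie} applies to $\Omega$ and to its complement. If
$\alpha\notin\Sigma$, then $\alpha\in\Omega$ by parts~1 and~2 of
Lemma~\ref{lem:channel}. If $\alpha\in\Sigma$, then $\alpha\notin\Omega$ by
part~3, which holds for every $\Lambda$. So $[1,2)\setminus\Omega=\Sigma$. But
$\Sigma$ is infinite and contains no interval. This contradiction proves our
last theorem.

\begin{theorem}
\label{thm:noformula}
There are fixed output dimensions such that no finite formula describes the
capacity region of all ccqq-ICs with strong interference that have these output
dimensions and input alphabets of sizes $396$ and $16$. In particular, there is
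no entropic formula for this region that involves a bounded number of channel
uses and classical or quantum auxiliary systems of bounded size.
\end{theorem}

\section{Discussion and open problems}
\label{sec:discussion}
The achievability theorems of~\cite{sen,savov,fawzi} are unaffected by our
results, and so is the capacity theorem of~\cite{savov,fawzi} for very strong
interference. What fails is the converse under condition~(\ref{eq:strong}). The
argument of Costa and El Gamal still applies if one assumes that all tensor
powers of the channel have strong interference. By Theorem~\ref{thm:qubit} no
fixed number of tensor powers is enough, and the proof of
Theorem~\ref{thm:undecidable} shows that the assumption on all powers cannot be
checked by an algorithm.

All the codes in this paper that beat the Han-Kobayashi bound treat
interference as noise, on blocks of letters. The gain comes from the encoder,
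which correlates its letters so that the interference occupies few dimensions
at the other receiver. It would be interesting to find a general inner bound
that exploits this, for instance through symmetric subspaces as in
Theorem~\ref{thm:large}.

The gain over time sharing in the halting case of
Theorem~\ref{thm:undecidable} comes with no computable lower bound, whereas the
large gains of Section~\ref{sec:two} occur on simple channels. We do not know
whether the two effects can be combined. Is there an algorithm that
approximates the sum capacity of a ccqq-IC with strong interference to within a
factor smaller than two? Theorem~\ref{thm:noformula} also leaves open whether
there is a useful one-letter expression with auxiliary quantum systems of
unbounded dimension.

\begin{thebibliography}{99}

\bibitem{beigigohari}
S.~Beigi and A.~Gohari.
\newblock On dimension bounds for auxiliary quantum systems.
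\newblock arXiv:1207.3911, 2012.

\bibitem{bmz}
A.~Bhattacharyya, A.~Mehta, and Y.~Zhao.
\newblock On the undecidability of quantum channel capacities.
\newblock arXiv:2601.22471, 2026.

\bibitem{braunstein}
S.~Braunstein, C.~Caves, R.~Jozsa, N.~Linden, S.~Popescu, and R.~Schack.
\newblock Separability of very noisy mixed states and implications for NMR
quantum computing.
\newblock {\em Physical Review Letters}, 83:1054--1057, 1999.

\bibitem{cmg}
H.~Chong, M.~Motani, H.~Garg, and H.~El Gamal.
\newblock On the Han-Kobayashi region for the interference channel.
\newblock {\em IEEE Transactions on Information Theory}, 54(7):3188--3195, 2008.

\bibitem{costaelgamal}
M.~Costa and A.~El Gamal.
\newblock The capacity region of the discrete memoryless interference channel
with strong interference.
\newblock {\em IEEE Transactions on Information Theory}, 33(5):710--711, 1987.

\bibitem{dpp}
K.~Dykema, V.~Paulsen, and J.~Prakash.
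\newblock Non-closure of the set of quantum correlations via graphs.
\newblock {\em Communications in Mathematical Physics}, 365:1125--1142, 2019.

\bibitem{fawzi}
O.~Fawzi, P.~Hayden, I.~Savov, P.~Sen, and M.~Wilde.
\newblock Classical communication over a quantum interference channel.
\newblock {\em IEEE Transactions on Information Theory}, 58(6):3670--3691, 2012.

\bibitem{hk}
T.~Han and K.~Kobayashi.
\newblock A new achievable rate region for the interference channel.
\newblock {\em IEEE Transactions on Information Theory}, 27(1):49--60, 1981.

\bibitem{hrf}
C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a.
\newblock On contraction coefficients, partial orders and approximation of
capacities for quantum channels.
\newblock {\em Quantum}, 6:862, 2022.

\bibitem{mipre}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen.
\newblock $\mathrm{MIP}^*=\mathrm{RE}$.
\newblock arXiv:2001.04383, 2020.

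\bibitem{korner}
J.~K\"orner.
\newblock The concept of single-letterization in information theory.
\newblock In {\em Open Problems in Communication and Computation}. Springer, 1987.

\bibitem{kornermarton}
J.~K\"orner and K.~Marton.
\newblock Comparison of two noisy channels.
\newblock In {\em Topics in Information Theory}, pages 411--423. North Holland, 1977.

\bibitem{krs}
S.~Kruglyak, V.~Rabanovich, and Yu.~Samo\u{\i}lenko.
\newblock On sums of projections.
\newblock {\em Functional Analysis and Its Applications}, 36(3):182--195, 2002.

\bibitem{leditzky}
F.~Leditzky, M.~Alhejji, J.~Levin, and G.~Smith.
\newblock Playing games with multiple access channels.
\newblock {\em Nature Communications}, 11:1497, 2020.

\bibitem{majumdar}
A.~Majumdar.
\newblock Shannon meets G\"odel-Tarski-L\"ob: Undecidability of Shannon feedback
capacity for finite-state channels.
\newblock arXiv:2603.17317, 2026.

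\bibitem{mitchisonjozsa}
G.~Mitchison and R.~Jozsa.
\newblock Towards a geometrical interpretation of quantum-information compression.
\newblock {\em Physical Review A}, 69:032304, 2004.

\bibitem{nxy}
C.~Nair, L.~Xia, and M.~Yazdanpanah.
\newblock Sub-optimality of Han-Kobayashi achievable region for interference
channels.
\newblock In {\em Proceedings of the IEEE International Symposium on Information
Theory}, 2015.

\bibitem{savov}
I.~Savov, O.~Fawzi, M.~Wilde, P.~Sen, and P.~Hayden.
\newblock Quantum interference channels.
\newblock In {\em Proceedings of the 49th Annual Allerton Conference}, 2011.
\newblock arXiv:1102.2955.

\bibitem{sen}
P.~Sen.
\newblock Achieving the Han-Kobayashi inner bound for the quantum interference
channel by sequential decoding.
\newblock arXiv:1109.0802, 2011.

\bibitem{srs}
G.~Smith, J.~Renes, and J.~Smolin.
\newblock Structured codes improve the Bennett-Brassard-84 quantum key rate.
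\newblock {\em Physical Review Letters}, 100:170502, 2008.

\bibitem{tarski}
A.~Tarski.
\newblock {\em A Decision Method for Elementary Algebra and Geometry}.
\newblock University of California Press, 1951.

\bibitem{tikku}
A.~Tikku, M.~Berta, and J.~Renes.
\newblock Non-additivity in classical-quantum wiretap channels.
\newblock arXiv:2002.06580, 2020.

\bibitem{wilkie}
A.~Wilkie.
\newblock Model completeness results for expansions of the ordered field of real
numbers by restricted Pfaffian functions and the exponential function.
\newblock {\em Journal of the American Mathematical Society}, 9(4):1051--1094, 1996.

\bibitem{quantumcap}
The uncomputability of quantum capacity.
\newblock Preprint, arXiv:2612.19998.

\bibitem{gaussianhk}
A counterexample to the conjectured optimality of Gaussian Han-Kobayashi coding.
\newblock Preprint, arXiv:2612.24778.

\bibitem{gaussiannet}
The uncomputability of Gaussian network capacity.
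\newblock Preprint, arXiv:2612.51166.

\end{thebibliography}

\end{document}
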